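# Mean-Covariance Steering with Input Delays and Multiplicative Noise: An Explicit Threshold and a Test for Its Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the terminal means and covariances of a linear stochastic system whose input is delayed and whose noise depends on the state and on the input. With additive noise and one delay, a totally controllable system is known to reach every covariance strictly above a threshold. We extend this theorem to multiplicative noise, and allow further pointwise or distributed input delays in the drift. If the system is strongly controllable and its diffusion matrix has a least value, a threshold exists and is given by a linear Volterra equation. These two conditions are also necessary for any threshold to exist, provided the coefficients are constant, the noise is uniformly nondegenerate, and either there is one delay or some input direction acts at the shortest delay without entering the diffusion. Without any of these assumptions, we determine the reachable covariances up to their relative boundary. For one delay and uniformly nondegenerate noise that does not depend on the input, we determine them exactly, and show that each is reached by a unique minimum-energy control, which is a predictor feedback.

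## I. Introduction

Covariance steering seeks a control that gives the state of a Stochastic Differential Equation (SDE) a prescribed terminal mean and covariance. For linear systems without delay, the additive-noise problem has been studied in depth [3], [4]. For state-dependent noise, Liu and Tsiotras [5] prove existence and uniqueness of the optimal control when the matrices multiplying the state are multiples of the identity.

An input delay changes the problem, because the most recent noise cannot be corrected. Velho, Bonalli, Auriol and Boussaada [1] quantified this for one delay and additive noise. Using the Artstein transform [6], they showed that the terminal covariance dominates an explicit matrix, and that a totally controllable system reaches every strictly larger covariance. They left open the extensions to multiplicative noise and to several delays. Their later work [2, Theorem 4.5] treats several delays, still with additive noise, and prescribes the diagonal blocks of the covariance in a Kalman decomposition.

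With both delay and multiplicative noise, linear quadratic control and stabilization have been solved through modified Riccati equations [7], [8]. These results impose no terminal constraint. The difficulty in steering is that correcting one disturbance now creates new noise. It is therefore unclear whether a smallest covariance exists at all.

We obtain three results.

1. We extend the controllability theorem of [1] to time-varying systems with state- and input-dependent noise and with several or distributed delays in the drift (Theorem 6). It requires two conditions. For one delay and additive noise, the first is a Gramian condition and the second is void.

2. We prove that both conditions are necessary for a threshold of any form, when the coefficients are constant and the noise is nondegenerate (Theorem 8). The first condition is then a rank test. With several delays, the proof also requires an input direction that acts at the shortest delay and does not enter the diffusion.

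3. We describe the reachable covariances, up to their relative boundary, whether or not a threshold exists (Theorem 5). For one delay and nondegenerate, input-independent noise, the description is exact and the minimum-energy control is a predictor feedback (Theorem 11).

The method assigns to each noise increment the price of its best deterministic correction, including the price of the noise that this correction creates. For one delay and a positive control weight, this gives Riccati equations of the type introduced by Zhang and Xu [7]. The rank test and its associated subspace come from deterministic geometric control [9], [10].

Section II sets up the problem and reduces it to deterministic ones. Sections III and IV treat open-loop and closed-loop controls. Section V gives examples.

## II. Problem formulation

### A. Notations

Let $W$ be a $d$-dimensional Wiener process and $\mathcal F$ its completed natural filtration. Fix $0<h<T$, and put $s^+=\min(s+h,T)$ and $t^-=\max(t-h,0)$. The symmetric, positive semidefinite and positive definite $n\times n$ matrices form the sets $\mathcal S_n$, $\mathcal S_n^+$ and $\mathcal S_n^{++}$. The covariance of $X(t)$ is $\Sigma_X(t)$. Relative interiors are denoted by $\operatorname{ri}$, and $c$ is a positive constant that may change from line to line.

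For $\Lambda\in\mathcal S_n$, even indefinite, and $x\in\mathbb R^n$, write $|x|_\Lambda^2=x^\top\Lambda x$. For $y=(y_1,\dots,y_d)\in\mathbb R^{nd}$, write
$$N(y)=\sum_jy_jy_j^\top,\qquad |y|_\Lambda^2=\operatorname{tr}(\Lambda N(y)),\qquad \Lambda y=(\Lambda y_j)_j .$$

Let $H=L^2([0,T-h],\mathbb R^m)$, with norm $\|\cdot\|$. Its elements are extended by zero, and $H_s$ consists of those vanishing before $s$. The control space $\mathcal U$ consists of the progressively measurable $U$ with finite energy $\mathbb E\|U\|^2$.

A linear Volterra equation with bounded kernel and bounded forcing has a unique bounded solution, given by its Neumann series. The solution is continuous in the forcing for the uniform norm. It is monotone in the forcing if the kernel preserves $\mathcal S_n^+$. We call this last fact *comparison*.

### B. Control system and assumptions

Consider
$$
\begin{aligned}
dX(t)&=\big(A(t)X(t)+(\mathcal BU)(t)+r(t)\big)dt+\sum_{j=1}^dZ_j(t)\,dW^j_t,\qquad X(0)=X_0\in\mathbb R^n,\\
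Z_j(t)&=C_j(t)X(t)+D_j(t)U(t-h)+\sigma_j(t),\\
(\mathcal BU)(t)&=B(t)U(t-h)+\int B_1(t,\theta)U(t-\theta)\,\mu(d\theta).
\end{aligned}\tag{1}
$$
All coefficients are deterministic, bounded and Borel. The finite measure $\mu$ is supported in $[h_1,\infty)$ for some $h_1>h$. The case of one delay is $\mu=0$.

We stack the noise coefficients as $Z=CX+DU(\cdot-h)+\sigma$, and set
$$\mathcal C_t(M)=\sum_jC_j(t)MC_j(t)^\top,\qquad \mathcal C_t^*(M)=\sum_jC_j(t)^\top MC_j(t).$$
The fundamental matrix of $A$ is $\Phi$. The *homogeneous system* is (1) with $X_0$, $r$ and $\sigma$ equal to zero. Its state under a control $V$ is $X^V$.

For $\xi\in\mathbb R^n$, let
$$\mathcal U(\xi)=\{U\in\mathcal U:\mathbb EX(T)=\xi\},\qquad \mathcal R(\xi)=\{\Sigma_X(T):U\in\mathcal U(\xi)\}.$$
The mean $\xi$ is *reachable* if $\mathcal U(\xi)\neq\emptyset$. A matrix $\Sigma_*$ is a *threshold* if
$$\Sigma_*+\mathcal S_n^{++}\subset\mathcal R(\xi)\subset\Sigma_*+\mathcal S_n^+\qquad\text{for every }\xi\in\mathbb R^n .$$
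The theorem of [1] provides a threshold when $C$, $D$ and $\mu$ vanish.

For $s\in[0,T]$, $z\in\mathbb R^n$ and $u\in H_s$, the *response* to $(s,z,u)$ is the deterministic pair $(x,y)$ defined on $[s,T]$ by
$$\dot x=Ax+\mathcal Bu,\qquad x(s)=z,\qquad y=Cx+Du(\cdot-h).$$
Note that $u$ has no effect before $s^+$. Let $\mathcal Y(t)$ be the range of $[C(t)\ \ D(t)]$, and let $\sigma^\perp(t)$ be the orthogonal projection of $\sigma(t)$ onto $\mathcal Y(t)^\perp$.

Each of the following conditions is assumed only where stated.

**(S) Strong controllability.** For every $s\in[0,T-h)$, the pairs $(x(T),y)$ obtained from the responses to $(s,0,u)$, $u\in H_s$, are dense in
$$\mathbb R^n\times\{y\in L^2([s+h,T],\mathbb R^{nd}):y(t)\in\mathcal Y(t)\text{ a.e.}\}.$$

**(L) Least diffusion.** For a.e. $t$ and all $y\in\mathcal Y(t)$,
$$N(\sigma^\perp(t)+y)=N(\sigma^\perp(t))+N(y).$$

**(E) Nondegenerate noise.** There is $\kappa>0$ such that $N(\sigma(t)+y)\succeq\kappa I$ for a.e. $t$ and all $y\in\mathcal Y(t)$.

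Condition (L) says that the diffusion matrix $N(Cx+Du+\sigma)$ has a least value as $(x,u)$ varies. It holds when additive and multiplicative noises are driven by different components of $W$. It also holds when $\sigma(t)\in\mathcal Y(t)$.

In the setting of [1], (L) is void, and (S) says that the Gramians on the intervals $[\tau,T]$, $h\le\tau<T$, are invertible. The Gramian in [1] is written with end point $T+h$, but is described there as expressing controllability on every subinterval. We read that hypothesis in the latter sense, in which it implies (S).

### C. System reduction

Martingale representation in the Hilbert space $H$ gives
$$U=\bar u+\sum_k\int_0^T\eta_k(s)\,dW^k_s,\qquad \bar u=\mathbb EU,\tag{2}$$
where the $\eta_k$ are progressively measurable, square integrable and $H$-valued. Adaptedness of $U$ is equivalent to $\eta_k(s)\in H_s$ a.e. Conversely, any such $(\bar u,\eta)$ defines a control. The means $\bar x=\mathbb EX$ and $\bar z=\mathbb EZ$ depend only on $\bar u$.

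For $G\in\mathcal S_n$, $\rho\ge0$ and a bounded measurable $\Lambda:[0,T]\to\mathcal S_n$, define
$$J_{G,\rho}(U)=\operatorname{tr}(G\Sigma_X(T))+\rho\,\mathbb E\|U\|^2,\qquad v_\xi(G,\rho)=\inf_{\mathcal U(\xi)}J_{G,\rho},$$
$$Q_s(z,u)=|x(T)|_G^2+\int_s^T|y|_\Lambda^2\,dt+\rho\|u\|^2,$$
where $(x,y)$ is the response to $(s,z,u)$.

**Lemma 1.** *Every $U\in\mathcal U$ satisfies*
$$J_{G,\rho}(U)=\rho\|\bar u\|^2+\int_0^T|\bar z|_\Lambda^2\,dt+\sum_k\mathbb E\int_0^T\Big(Q_s(Z_k(s),\eta_k(s))-|Z_k(s)|^2_{\Lambda(s)}\Big)ds.\tag{3}$$

*Proof.* Let $(x^{k,s},y^{k,s})$ be the response to $(s,Z_k(s),\eta_k(s))$. Insert (2) into the variation of constants formula. Bounded linear maps commute with stochastic integrals, so
$$X(t)=\bar x(t)+\sum_k\int_0^tx^{k,s}(t)\,dW_s^k,\qquad Z(t)=\bar z(t)+\sum_k\int_0^ty^{k,s}(t)\,dW_s^k,\tag{4}$$
the second identity for a.e. $t$. The Itô isometry and Fubini's theorem give
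$$J_{G,\rho}(U)+\mathbb E\int_0^T|Z|_\Lambda^2\,dt=\rho\|\bar u\|^2+\int_0^T|\bar z|^2_\Lambda\,dt+\sum_k\mathbb E\int_0^TQ_s(Z_k(s),\eta_k(s))\,ds.\qquad\blacksquare$$

We call a bounded measurable $\Lambda$ a *price* for $(G,\rho)$ if
$$|z|^2_{\Lambda(s)}=\inf_{u\in H_s}Q_s(z,u)\qquad\text{for all }s\in[0,T],\ z\in\mathbb R^n.\tag{5}$$

**Lemma 2.** *Let $\Lambda$ be a price. For each fixed $\bar u$, the last term of (3) has infimum zero over $\eta$. Hence, for every reachable $\xi$,*
$$v_\xi(G,\rho)=\inf\Big\{\rho\|\bar u\|^2+\int_0^T|\bar z|_\Lambda^2\,dt:\ \bar u\in H,\ \bar x(T)=\xi\Big\}.\tag{6}$$

*Proof.* The integrand in that term is nonnegative by (5). We choose $\eta$ successively on intervals of length $h$.

Suppose $\eta$ has been chosen before time $b$. This determines $U$ on $[0,b]$, and hence, because of the delay, $Z$ on $[0,b^+]$. Let $(u^i)_{i\ge1}$ be dense in $H$, with $u^1=0$. For $s\in[b,b^+)$, let $\eta_k(s)$ be the first minimizer of $Q_s(Z_k(s),\cdot)$ among $u^1\mathbf 1_{[s,T]},\dots,u^\ell\mathbf 1_{[s,T]}$. This process is bounded and progressively measurable.

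As $\ell\to\infty$, the integrand decreases to zero and is dominated by $c|Z_k(s)|^2$. The contribution of $[b,b^+)$ can therefore be made arbitrarily small, and later choices do not change it. There are finitely many intervals. ∎

The next lemma supplies convexity without any randomness beyond $W$. Let $\mathcal U_0$ be the space of controls that vanish on $[0,\varepsilon]$ for some deterministic $\varepsilon>0$. We use Lyapunov's theorem that a finite atomless measure with values in a Euclidean space has convex range [11, Theorem 5.5]. For an integrable random vector $Y$, $\lambda\in[0,1]$ and $\varepsilon>0$, it gives an event $O\in\mathcal F_\varepsilon$ with
$$\mathbb E[\mathbf 1_OY]=\lambda\,\mathbb EY.\tag{7}$$

**Lemma 3.** *The triples $\big(\mathbb EX(T),\mathbb E[X(T)X(T)^\top],\mathbb E\|U\|^2\big)$, $U\in\mathcal U_0$, form a convex set. Moreover, $\mathcal U_0\cap\mathcal U(\xi)$ is dense in $\mathcal U(\xi)$.*

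*Proof.* Let $U^1,U^2$ vanish on $[0,\varepsilon]$, with states $X^1,X^2$. Put $Y^i=(X^i(T),X^i(T)X^i(T)^\top,\|U^i\|^2)$ and apply (7) to $Y^1-Y^2$. The control $\mathbf 1_OU^1+\mathbf 1_{O^c}U^2$ is adapted, and its state is $\mathbf 1_OX^1+\mathbf 1_{O^c}X^2$. Its triple is $\lambda\mathbb EY^1+(1-\lambda)\mathbb EY^2$.

The space $\mathcal U_0$ is dense in $\mathcal U$. Thus the finite-rank map $V\mapsto\mathbb EX^V(T)$ has the same range on both spaces, and has a linear right inverse on that range with values in $\mathcal U_0$. Approximate $U\in\mathcal U(\xi)$ by $U\mathbf 1_{[\varepsilon,T]}$ and correct the mean with this right inverse. ∎

To construct prices, let $\tilde Q_s$ be $Q_s$ with its integral restricted to $[s^+,T]$. Then (5) is equivalent to
$$|z|^2_{\Gamma(s)}=\inf_{u\in H_s}\tilde Q_s(z,u),\qquad \Lambda(s)=\Gamma(s)+\int_s^{s^+}\Phi(t,s)^\top\mathcal C_t^*(\Lambda(t))\Phi(t,s)\,dt.\tag{8}$$
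Let $\Lambda^0_G$ solve the Lyapunov equation
$$-\dot\Lambda^0_G=A^\top\Lambda^0_G+\Lambda^0_GA+\mathcal C_t^*(\Lambda^0_G),\qquad\Lambda^0_G(T)=G.$$

**Lemma 4.**

*(a) There is at most one price for $(G,\rho)$. It satisfies $\Lambda\preceq\Lambda^0_G$, with equality on $[T-h,T]$.*

*(b) If $G\succeq0$, a price exists for every $\rho\ge0$ and is positive semidefinite. Writing $(\Lambda_G,\Gamma_G)$ for the solution of (8) with $\rho=0$, we have $\Lambda_{G+G'}\succeq\Lambda_G+\Lambda_{G'}$ for $G,G'\succeq0$.*

*(c) If $G\in\mathcal S_n$ and $v_\xi(G,1)>-\infty$ for some reachable $\xi$, a price exists for $(G,\rho)$ whenever $\rho>1$.*

*Proof.* Suppose $\Lambda$ is known on $[b,T]$, starting with $b=T$. Then $\tilde Q_s$ is known for $s\in[b^-,b]$. Its infimum is measurable in $s$, since it can be taken over the countable family used in Lemma 2. If this infimum defines a bounded $\Gamma$, the second equation in (8) is a linear Volterra equation on $[b^-,b]$. This proves uniqueness and reduces existence to bounding $\Gamma$ at each step.

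(a) Taking $u=0$ in (5) shows that $\Lambda$ is a subsolution of the integral form of the Lyapunov equation. Comparison gives the inequality. Equality holds for $s\ge T-h$, where $H_s=\{0\}$.

(b) Inductively, $\tilde Q_s$ is a nonnegative quadratic form. Its infimum in $u$ is then a quadratic form in $z$, lying between $0$ and $\tilde Q_s(z,0)\le c|z|^2$. The infimum of a sum is at least the sum of the infima, so superadditivity follows by the same induction and comparison.

(c) The quadratic part of $J_{G,1}$ on $\mathcal U(\xi)$ is nonnegative. That is,
$$\mathbb E|X^V(T)|_G^2+\mathbb E\|V\|^2\ge0\tag{9}$$
whenever $\mathbb EX^V(T)=0$. For any $V$ vanishing on $[0,\varepsilon]$, apply (7) with $Y=X^V(T)$ and $\lambda=1/2$. Multiplying $V$ by $\mathbf 1_O-\mathbf 1_{O^c}$ makes the terminal mean zero and does not change the left side of (9). By density, (9) holds for all $V\in\mathcal U$.

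Now let $s\in[b^-,b]$ and $u\in H_s$, and extend $\Lambda$ by zero before $b$. In the homogeneous system, take $\bar u=u$ and $\eta=0$ before $s^+$. Then $Z=0$ before $s^+$. On $[s^+,T]\subset[b,T]$, choose $\eta$ as in Lemma 2. For any $\varepsilon>0$, (3) and (9) give a control $V$ of mean $u$ with
$$\tilde Q_s(0,u)+\varepsilon\ge\mathbb E|X^V(T)|^2_G+\rho\,\mathbb E\|V\|^2\ge(\rho-1)\|u\|^2.$$
Thus $\tilde Q_s$ is a bounded quadratic form that is coercive in $u$, uniformly in $s$. Its infimum defines a bounded $\Gamma$. ∎

## III. Covariance steering: open-loop controls

We first describe $\mathcal R(\xi)$ for every system (1). We then determine when it has a threshold.

### A. The reachable covariances

Let $\mathcal G$ be the set of $G\in\mathcal S_n$ for which $(G,1)$ has a price. For a reachable $\xi$, put
$$\mathcal E_\xi(\Sigma)=\sup_{G\in\mathcal G}\big(v_\xi(G,1)-\operatorname{tr}(G\Sigma)\big),\qquad\mathcal D_\xi=\{\Sigma\in\mathcal S_n:\mathcal E_\xi(\Sigma)<\infty\}.$$
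By (6) and (8), all the values of $v_\xi$ in the next theorem are given by deterministic problems.

**Theorem 5.** *Let $\xi$ be reachable.*

*(a) Given $\Sigma\in\mathcal S_n$, some $U\in\mathcal U(\xi)$ achieves $\Sigma_X(T)\prec\Sigma$ if and only if $\operatorname{tr}(G\Sigma)>v_\xi(G,0)$ for every nonzero $G\succeq0$.*

*(b) The set $\mathcal D_\xi$ is convex, and $\operatorname{ri}\mathcal D_\xi\subset\mathcal R(\xi)\subset\mathcal D_\xi$. For $\Sigma\in\operatorname{ri}\mathcal D_\xi$, the infimum of the energies of controls reaching $(\xi,\Sigma)$ is $\mathcal E_\xi(\Sigma)$.*

*Proof.* Let $\phi(\Sigma)$ be the infimum of the energies of controls in $\mathcal U_0$ that reach $(\xi,\Sigma)$. By Lemma 3, $\phi$ is a proper convex function, and its domain $\mathcal R_0$ is dense in $\mathcal R(\xi)$.

(a) Necessity is immediate. The set $\mathcal R(\xi)+\mathcal S_n^{++}=\mathcal R_0+\mathcal S_n^{++}$ is open and convex. If it omits $\Sigma$, there is $G\ne0$ with $\operatorname{tr}(G\Sigma)\le\operatorname{tr}(G(\Sigma'+S))$ for all $\Sigma'\in\mathcal R(\xi)$ and $S\succ0$. This forces $G\succeq0$ and $\operatorname{tr}(G\Sigma)\le v_\xi(G,0)$.

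(b) By definition of $v_\xi$, every control reaching $(\xi,\Sigma)$ has energy at least $\mathcal E_\xi(\Sigma)$. Hence $\mathcal R(\xi)\subset\mathcal D_\xi$.

By Lemma 3, $v_\xi(G,1)=\inf_\Sigma(\phi(\Sigma)+\operatorname{tr}(G\Sigma))$. If this is finite and $0<\alpha<1$, then $\alpha G\in\mathcal G$ by Lemma 4(c) and scaling, and $v_\xi(\alpha G,1)\ge\alpha v_\xi(G,1)$. Letting $\alpha\to1$ shows that the supremum defining $\mathcal E_\xi$ may be taken over all of $\mathcal S_n$. So $\mathcal E_\xi$ is the biconjugate of $\phi$.

A proper convex function agrees with its biconjugate except possibly on the relative boundary of its domain [12, Theorems 7.4 and 12.2]. Therefore $\operatorname{ri}\mathcal D_\xi=\operatorname{ri}\mathcal R_0$, and $\mathcal E_\xi=\phi$ on this set. ∎

### B. The threshold covariance

Let $x^0$ solve $\dot x^0=Ax^0+r$ with $x^0(0)=X_0$. Put $z^0=Cx^0+\sigma$ on $[0,h)$ and $z^0=\sigma^\perp$ on $[h,T]$. Define $\Sigma_{\min}$ by the linear Volterra equation
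$$\Sigma_{\min}(t)=\int_{t^-}^t\Phi(t,s)\Big(N(z^0(s))+\mathcal C_s(\Sigma_{\min}(s))\Big)\Phi(t,s)^\top ds.\tag{10}$$
For $C=0$ and $D=0$, this is the matrix of [1]. The additional term is the noise generated by earlier prediction errors.

**Theorem 6 (Controllability with multiplicative noise).** *Under (L), every control satisfies $\Sigma_X(t)\succeq\Sigma_{\min}(t)$ on $[0,T]$. Under (L) and (S), $\Sigma_{\min}(T)$ is a threshold. In particular, for every $\xi\in\mathbb R^n$ and $\Sigma_T\in\mathcal S_n^{++}$, some $U\in\mathcal U$ achieves*
$$\mathbb EX(T)=\xi,\qquad\Sigma_X(T)=\Sigma_{\min}(T)+\Sigma_T.$$

*Proof. Step 1: lower bound.* Following [1], split the state into its prediction $\hat X(t)=\mathbb E[X(t)\mid\mathcal F_{t^-}]$ and the error $e=X-\hat X$. All inputs acting before $t$ are $\mathcal F_{t^-}$-measurable, so
$$e(t)=\sum_j\int_{t^-}^t\Phi(t,s)Z_j(s)\,dW_s^j,\qquad\Sigma_X(t)\succeq\Sigma_e(t).$$
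Write $Z=\hat Z+Ce$. The vector $\hat Z(s)$ is $\mathcal F_{s^-}$-measurable. It equals $z^0(s)$ for $s<h$, and lies in $\sigma^\perp(s)+\mathcal Y(s)$ afterwards. By (L),
$$\mathbb EN(Z(s))=\mathbb EN(\hat Z(s))+\mathcal C_s(\Sigma_e(s))\succeq N(z^0(s))+\mathcal C_s(\Sigma_e(s)).$$
The Itô isometry and comparison give $\Sigma_e\succeq\Sigma_{\min}$.

*Step 2: approaching the bound.* Condition (S) with $s=0$ makes $\bar u\mapsto\bar x(T)$ onto $\mathbb R^n$. It also lets $\bar z$ approximate on $[h,T]$ any $L^2$ function $z$ with $z(t)\in\sigma(t)+\mathcal Y(t)$, while $\bar x(T)\to\xi$. A vanishing correction of $\bar u$ makes the terminal mean exact. Thus, under (S) alone, (6) becomes
$$v_\xi(G,0)=\int_0^h|z^0|^2_{\Lambda_G}dt+\inf_{z(t)\in\sigma(t)+\mathcal Y(t)}\int_h^T|z|^2_{\Lambda_G}dt,\qquad G\succeq0.\tag{11}$$

For $s<T-h$, (S) allows the terminal state and the output on $[s+h,T]$ of any free response to be cancelled approximately. Hence $\Gamma_I(s)=0$. For $s\ge T-h$, we have $\Gamma_I(s)=\Phi(T,s)^\top\Phi(T,s)$.

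Multiply the second equation in (8) by $N(z^0(s))+\mathcal C_s(\Sigma_{\min}(s))$, take traces and integrate. Fubini's theorem and (10) give
$$\int_0^T\Big(|z^0|^2_{\Lambda_I}+\operatorname{tr}\big(\Lambda_I\,\mathcal C_s(\Sigma_{\min})\big)\Big)ds=\operatorname{tr}\Sigma_{\min}(T)+\int_0^T\operatorname{tr}\big(\mathcal C_t^*(\Lambda_I)\Sigma_{\min}\big)dt.$$
The terms containing $\mathcal C$ and $\mathcal C^*$ cancel. By (11), $v_\xi(I,0)\le\operatorname{tr}\Sigma_{\min}(T)$. Together with Step 1, this shows that $\Sigma_{\min}(T)$ lies in the closure of $\mathcal R(\xi)$ for every $\xi$.

*Step 3: exact steering.* Let $\mathcal K$ be the set of pairs $(\mathbb EX(T),\mathbb E[X(T)X(T)^\top])$ with $U\in\mathcal U_0$. By Lemma 3 and Step 2, $\mathcal K$ is convex and its closure contains $(\zeta,\Sigma_{\min}(T)+\zeta\zeta^\top)$ for every $\zeta\in\mathbb R^n$.

Average these pairs over the $2n$ points $\zeta=\xi\pm\sqrt n\,\Sigma_T^{1/2}e_i$, where $(e_i)$ is the standard basis. It follows that $\overline{\mathcal K}$ contains the open set
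$$\{(\xi,\ \Sigma_{\min}(T)+\Sigma_T+\xi\xi^\top):\xi\in\mathbb R^n,\ \Sigma_T\succ0\}.$$
A finite-dimensional convex set contains the interior of its closure. Hence $\mathcal K$ contains this set. ∎

### C. Necessity of the two conditions

In this subsection, $A,B,C,D,\sigma$ are constant. Consider the condition
$$\operatorname{rank}\begin{pmatrix}A-\lambda I&B\\C&D\end{pmatrix}=n+\operatorname{rank}\,[C\ \ D]\qquad\text{for all }\lambda\in\mathbb C.\tag{R}$$
For $C=0$ and $D=0$, it is the Hautus test for $(A,B)$.

Let $\mathcal V\subset\mathbb R^n$ be the largest subspace in which every $p$ admits a $q$ with $A^\top p+C^\top q\in\mathcal V$ and $B^\top p+D^\top q=0$. It exists because this property is preserved by sums of subspaces. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Choosing $q$ on a basis of $\mathcal V$ gives a matrix $F=F\Pi$ such that
$$M:=A^\top\Pi+C^\top F=\Pi M,\qquad B^\top\Pi+D^\top F=0.\tag{12}$$
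Apart from the treatment of the longer delays, the next lemma is classical [9, Chapters 7 and 8].

**Lemma 7.** *Suppose $q\in L^2$ and, a.e. on an interval of positive length,*
$$-\dot p=A^\top p+C^\top q,\qquad B^\top p+D^\top q=0.\tag{13}$$
*Then $p$ takes values in $\mathcal V$ on that interval. Moreover, (R), (S) and $\mathcal V=\{0\}$ are equivalent.*

*Proof.* The span of the values of $p$ contains $\dot p(t)$ a.e. By continuity, it is spanned by values at times where (13) holds. It therefore has the property defining $\mathcal V$.

The left null vectors of the matrix in (R) are the $(p,q)$ with $A^\top p+C^\top q=\lambda p$ and $B^\top p+D^\top q=0$. Counting dimensions, (R) says that all of them have $p=0$. For any such vector, the real and imaginary parts of $p$ span a subspace of $\mathcal V$. Conversely, if $\mathcal V\ne\{0\}$, a complex eigenvector $p$ of $M|_{\mathcal V}$ gives the null vector $(p,Fp)$. So (R) is equivalent to $\mathcal V=\{0\}$.

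Next, let $p$ solve the first equation of (13) on $[s+h,T]$, and set $p=0$ after $T$. Integration by parts shows that $(p(T),q)$ is orthogonal to all the pairs $(x(T),y)$ in (S) if and only if
$$B^\top p(t)+D^\top q(t)+\int B_1(t+\theta-h,\theta)^\top p(t+\theta-h)\,\mu(d\theta)=0\quad\text{a.e. on }[s+h,T].\tag{14}$$
The integral vanishes for $t>T-(h_1-h)$.

If $\mathcal V=\{0\}$, the first assertion, applied backwards on intervals of length $h_1-h$, shows that (14) forces $p\equiv0$. Then $C^\top q=0$ and $D^\top q=0$, so $q(t)\perp\mathcal Y$. This proves (S).

If $0\ne p_0\in\mathcal V$, then $p(t)=e^{M(T-t)}p_0$ and $q=Fp$ satisfy (14) when $s$ is close to $T-h$. Since $p(T)\neq0$, (S) fails. ∎

**Theorem 8 (Existence of a threshold).** *Let $A,B,C,D,\sigma$ be constant, and assume (E).*

*(a) Suppose $\mu=0$ or $\ker D\not\subset\ker B$. A threshold exists if and only if (R) and (L) hold. It is then $\Sigma_{\min}(T)$.*

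*(b) Suppose $\ker D\not\subset\ker B$, as is the case when $D=0$ and $B\ne0$. If (R) or (L) fails, there is no mean $\xi$ for which the closure of $\mathcal R(\xi)$ has a least element.*

*Proof.* Sufficiency in (a) follows from Lemma 7 and Theorem 6. For the other claims, suppose that $\overline{\mathcal R(\xi)}$ has a least element $\Sigma_*$ for some $\xi$. Steps 1–4 derive (R) and (L) when $\mathcal V\ne\mathbb R^n$. Step 5 treats $\mathcal V=\mathbb R^n$.

*Step 1: prices are additive.* For $G\succeq0$, we have $v_\xi(G,0)=\operatorname{tr}(G\Sigma_*)$. Let $0\preceq G\preceq I$ and $\Delta=\Lambda_I-\Lambda_G-\Lambda_{I-G}$. By Lemma 4(b), $\Delta\succeq0$. By (6) and (E),
$$v_\xi(I,0)\ge v_\xi(G,0)+v_\xi(I-G,0)+\kappa\int_0^T\operatorname{tr}\Delta\,dt.$$
Hence $\Delta=0$ a.e., and (8) gives $\Gamma_I=\Gamma_G+\Gamma_{I-G}$ a.e.

Choose a basis $(G_k)$ of $\mathcal S_n$ with $0\preceq G_k\preceq I$. Choose a time $s$ at which the last identity holds for every $G_k$, and such that $\tau=s+h$ satisfies
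$$0<T-\tau<\min(h,\,T-h,\,h_1-h).$$
On $[\tau,T]$ we have $\Lambda_G=\Lambda_G^0$, and controls in $H_s$ act only through the shortest delay.

*Step 2: one correction is optimal for all weights.* Fix $\zeta\in\mathbb R^n$. Let $\mathcal A$ be the closure in $\mathbb R^n\times L^2([\tau,T],\mathbb R^{nd})$ of the pairs $(x(T),y)$ obtained from responses to $(s,e^{-Ah}\zeta,u)$. These responses satisfy $x(\tau)=\zeta$. On this affine space, consider
$$f_G(a,y)=|a|_G^2+\int_\tau^T|y|^2_{\Lambda^0_G}\,dt,$$
which is linear in $G$. Since $\Lambda^0_I(t)\succeq\Phi(T,t)^\top\Phi(T,t)$, the form $f_I$ is coercive and has a minimizer $(a,y)\in\mathcal A$.

By Step 1, $\inf f_I=\inf f_{G_k}+\inf f_{I-G_k}$. Thus $(a,y)$ minimizes every $f_{G_k}$. By linearity, it is a critical point of $f_G$ on $\mathcal A$ for every $G\in\mathcal S_n$. In view of (14), this means that (13) has a solution on $[\tau,T]$ with
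$$p(T)=Ga,\qquad q=\Lambda^0_Gy.$$
Lemma 7 gives $Ga\in\mathcal V$ for every symmetric $G$. Since $\mathcal V\ne\mathbb R^n$, we conclude that $a=0$.

*Step 3: the rank condition.* Take $G=I$ in Step 2, so that $p(T)=0$. Let
$$\mathcal W=\{w:C^\top w\in\mathcal V,\ D^\top w=0\}.$$
By (12), along each response the projection $\chi=\Pi x$ satisfies
$$\dot\chi=M^\top\chi-F^\top y,\qquad w^\top y=w^\top C\chi\quad\text{for all }w\in\mathcal W.\tag{15}$$
By the differential equation, $\chi$ converges uniformly when $y$ converges in $L^2$. So (15) also holds for the minimizer, with $\chi(\tau)=\Pi\zeta$ and $\chi(T)=\Pi a=0$.

Put $w=q-Fp$. Since $p$ takes values in $\mathcal V$, (12) and (13) give $D^\top w=0$ and $C^\top w=-\dot p-Mp\in\mathcal V$. Hence $w(t)\in\mathcal W$ a.e., and
$$c^{-1}|y|^2\le q^\top y=(Fp)^\top y+w^\top C\chi\le c\big(|p||y|+|\chi||y|+|p||\chi|\big).$$
It follows that $|y|\le c(|p|+|\chi|)$, and then that $|\dot p|+|\dot\chi|\le c(|p|+|\chi|)$. Both functions vanish at $T$, so Grönwall's lemma gives $\Pi\zeta=\chi(\tau)=0$. As $\zeta$ was arbitrary, $\mathcal V=\{0\}$. Thus (R) and (S) hold.

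*Step 4: the least diffusion.* Formula (11) now applies. Split its infimum at $t_1=\max(h,T-h)$. The three resulting terms are superadditive in $G$, and their sum is additive. Each is therefore additive. This holds in particular for
$$\inf_{z(t)\in\sigma+\mathcal Y}\int_{t_1}^T|z|^2_{\Lambda^0_G}\,dt.$$
As in Step 2, the minimizer $z$ for $G=I$ is critical for every $G\in\mathcal S_n$. Hence, for a.e. $t\in[t_1,T]$,
$$\sum_jy_j^\top\Lambda_G^0(t)z_j(t)=0\qquad\text{for all }y\in\mathcal Y,\ G\in\mathcal S_n.$$
The map $G\mapsto\Lambda^0_G(t)$ is the flow of a linear differential equation, so it is onto $\mathcal S_n$. Therefore $\sum_j(y_jz_j(t)^\top+z_j(t)y_j^\top)=0$ for all $y\in\mathcal Y$. Taking traces gives $z(t)=\sigma^\perp$, and the identity becomes (L).

*Step 5: the case $\mathcal V=\mathbb R^n$.* Here (12) gives $B=-F^\top D$, so $\ker D\subset\ker B$. This case is excluded in (b). In (a), it forces $\mu=0$, and (1) becomes
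$$dX=(M^\top X-F^\top Z+F^\top\sigma+r)\,dt+\sum_jZ_j\,dW^j.$$
For any $\xi$, let $x^\xi$ solve $\dot x^\xi=M^\top x^\xi+F^\top\sigma+r$ with $x^\xi(T)=\xi$. For $U\in\mathcal U(\xi)$ and $Y=X-x^\xi$, Itô's formula gives
$$\frac d{dt}\mathbb E|Y|^2=\mathbb E\big[2Y^\top M^\top Y-2(FY)^\top Z+|Z|^2\big]\ge-c\,\mathbb E|Y|^2,$$
with $c$ independent of $U$ and $\xi$. Thus $\operatorname{tr}\Sigma_X(T)\ge e^{-cT}|X_0-x^\xi(0)|^2$. The right side tends to infinity with $|\xi|$, so no threshold exists. ∎

Conditions (R) and (L) do not involve $h$, $T$, $X_0$ or the longer delays. For instance, with constant coefficients, nondegenerate additive noise and $B\ne0$, a threshold exists exactly when $(A,B)$ is controllable. Controllability obtained through slower inputs is not enough.

## IV. Covariance steering: closed-loop controls

We now settle the boundary left open by Theorem 5 and obtain feedback controls. Throughout this section, $\mu=0$, $D=0$, (E) holds, and $\xi$ is a reachable mean. The coefficients may vary with time, and neither (S) nor (L) is assumed.

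The prediction $\hat X$ is computed from the state and past inputs by Artstein's formula
$$\hat X(t+h)=\Phi(t+h,t)X(t)+\int_t^{t+h}\Phi(t+h,s)\big(B(s)U(s-h)+r(s)\big)ds.$$
In particular, $\Sigma_{\hat X}$ is continuous. By (4), for $t\ge h$,
$$\hat X(t)-\bar x(t)=\sum_k\int_0^{t-h}x^{k,s}(t)\,dW^k_s.\tag{16}$$

**Lemma 9.** *Let $G\in\mathcal S_n$. If $J_{G,0}$ attains its minimum on $\mathcal U(\xi)$, it is constant on $\mathcal U(\xi)$.*

*Proof.* We first show that $\Sigma_{\hat X}(t)\succ0$ for every control and every $t>h$. Otherwise, (16) gives a unit vector $b$ with $b^\top x^{k,s}(t)=0$ almost surely, for all $k$ and a.e. $s<t-h$. The control $\eta_k(s)$ affects $x^{k,s}(t)$ only over $[s+h,t]$. By Cauchy–Schwarz,
$$|b^\top\Phi(t,s)Z_k(s)|^2\le c\,(t-h-s)\|\eta_k(s)\|^2.$$
Summing over $k$ and using (E), we get $\sum_k\|\eta_k(s)\|^2\ge c^{-1}(t-h-s)^{-1}$. This contradicts the square integrability of $\eta$.

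Let $U$ be a minimizer and put $K=B^\top\Lambda_G^0$. If $\mathbb EV=0$, then $\mathbb EX^V\equiv0$ and $U+\varepsilon V\in\mathcal U(\xi)$ for all real $\varepsilon$. Optimality and Itô's formula for $X^\top\Lambda^0_GX^V$ give
$$0=\mathbb E[X(T)^\top GX^V(T)]=\mathbb E\int_h^T\big(V(t-h)^\top KX+U(t-h)^\top KX^V\big)dt.\tag{17}$$

Let $\tau_0$ be the smallest time in $[h,T]$ such that $K=0$ a.e. on $[\tau_0,T]$. Suppose $\tau_0>h$. For $\tau<\tau_0$ close to $\tau_0$, set
$$V(t-h)=\mathbf 1_{[\tau,\tau_0]}(t)K(t)\big(\hat X(t)-\bar x(t)\big),\qquad k_\tau=\int_\tau^{\tau_0}|K|^2dt>0.$$
The first term of the integral in (17) contributes $\mathbb E\|V\|^2$. This is at least $k_\tau/c$, because $\Sigma_{\hat X}$ is uniformly positive near $\tau_0$. Also, $X^V=0$ before $\tau$, and $\sup_t\mathbb E|X^V(t)|^2\le c\,\mathbb E\|V\|^2$. Applying Cauchy–Schwarz to the second term gives
$$k_\tau/c\le\mathbb E\|V\|^2\le c\,k_\tau\int_\tau^{\tau_0}\mathbb E|U(t-h)|^2dt,$$
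with $c$ independent of $\tau$. This is impossible as $\tau\to\tau_0$.

Hence $K=0$ a.e. on $[h,T]$. Itô's formula then gives $\mathbb E|X^V(T)|_G^2=0$ for all $V$. So $J_{G,0}$ is affine on $\mathcal U(\xi)$, and, having a minimum, it is constant. ∎

The feedback gain comes from the following system, which is of the type studied in [7]:
$$
\begin{aligned}
-\dot P&=A^\top P+PA+\mathcal C_t^*(\Lambda)-\rho^{-1}PBB^\top P\quad\text{on }[h,T],\qquad P(T)=G,\\
\Lambda(s)&=\Phi(s^+,s)^\top P(s^+)\Phi(s^+,s)+\int_s^{s^+}\Phi(t,s)^\top\mathcal C^*_t(\Lambda(t))\Phi(t,s)\,dt.
\end{aligned}\tag{18}
$$
Here $G$ will be a Lagrange multiplier and may be indefinite, so we must rule out blow-up.

**Lemma 10.** *If $v_\xi(G,1)>-\infty$, then (18) has a bounded solution for $\rho=1$. Its component $\Lambda$ is the price for $(G,1)$, and the last term of (3) equals*
$$\mathbb E\int_h^T\big|U(t-h)-\bar u(t-h)+B^\top P(\hat X-\bar x)(t)\big|^2dt.\tag{19}$$

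*Proof.* For $1<\rho\le2$, Lemma 4(c) gives a bounded solution $(\Lambda_\rho,\Gamma_\rho)$ of (8). Let $P_\rho$ be the maximal backward solution of the first equation in (18) with $\Lambda=\Lambda_\rho$. As long as it exists on $[s^+,T]$, completion of squares gives
$$\tilde Q_s(z,u)=|\Phi(s^+,s)z|^2_{P_\rho(s^+)}+\rho\int_{s^+}^T|u(t-h)+\rho^{-1}B^\top P_\rho x|^2dt.\tag{20}$$
Thus $\Gamma_\rho(s)=\Phi(s^+,s)^\top P_\rho(s^+)\Phi(s^+,s)$. Since $\Gamma_\rho$ is bounded, $P_\rho$ exists on $[h,T]$, and (18) holds.

We next obtain bounds independent of $\rho$. By Lemma 4(a), $\Lambda_\rho\preceq c_0I$ for some fixed $c_0$. Fix a $\bar u$ with $\bar x(T)=\xi$. By (6) and (E),
$$v_\xi(G,1)\le v_\xi(G,\rho)\le2\|\bar u\|^2+c_0\int_0^T|\bar z|^2dt-\kappa\int_0^T\operatorname{tr}(c_0I-\Lambda_\rho)\,dt.$$
So $\Lambda_\rho$ is bounded in $L^1(0,T)$. By the second equation in (18), $P_\rho$ is bounded in $L^1(h,T)$. The first equation gives
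$$|P_\rho(t)|\le c+c\int_t^T(1+|P_\rho|)\,|P_\rho|\,ds.$$
Grönwall's lemma, with the integrable weight $1+|P_\rho|$, bounds $P_\rho$ uniformly. Then $\Lambda_\rho$ and $\dot P_\rho$ are also uniformly bounded.

By Arzelà–Ascoli, $P_\rho$ converges uniformly along a sequence $\rho\downarrow1$. By the Volterra equation, so does $\Lambda_\rho$. The limit solves (18) with $\rho=1$. Formula (20) for this solution proves (5). Finally, (2), (16), (20) and the Itô isometry give (19). ∎

**Theorem 11.** *Assume $\mu=0$, $D=0$ and (E), and let $\xi$ be reachable. Then $\mathcal R(\xi)=\operatorname{ri}\mathcal D_\xi$. For each $\Sigma\in\mathcal R(\xi)$, exactly one control reaches $(\xi,\Sigma)$ with minimum energy. It satisfies*
$$U(t)=\bar u(t)-B(t+h)^\top P(t+h)\big(\hat X(t+h)-\bar x(t+h)\big),\tag{21}$$
*where $(P,\Lambda)$ solves (18) with $\rho=1$ for some $G\in\mathcal S_n$, and $\bar u$ attains the infimum in (6).*

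*Proof.* Suppose $\Sigma\in\mathcal R(\xi)$ lies on the relative boundary of $\mathcal D_\xi$. Then some functional $\operatorname{tr}(G\,\cdot)$ is minimized over $\mathcal D_\xi$ at $\Sigma$ and is not constant on $\mathcal D_\xi$. Since $\mathcal R(\xi)$ is dense in $\mathcal D_\xi$, this contradicts Lemma 9. With Theorem 5, the first claim follows.

Let $\Sigma\in\operatorname{ri}\mathcal D_\xi$. The convex function $\phi$ in the proof of Theorem 5 has a subgradient $-G$ at $\Sigma$, since $\Sigma$ is in the relative interior of its domain [12, Theorem 23.4]. Hence
$$v_\xi(G,1)=\phi(\Sigma)+\operatorname{tr}(G\Sigma)>-\infty,$$
and $J_{G,1}$ has a minimizing sequence in $\mathcal U(\xi)$ whose terminal covariances all equal $\Sigma$.

Let $(P,\Lambda)$ be given by Lemma 10, and let $V$ satisfy $\mathbb EX^V(T)=0$. Apply (3) and (19) to the homogeneous system, and apply (20) with $s=0$, $z=0$ to its mean. This gives
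$$J^0(V):=\mathbb E|X^V(T)|^2_G+\mathbb E\|V\|^2=\mathbb E\int_h^T|V(t-h)+B^\top P\hat X^V(t)|^2dt.$$
Put $g(t)=\int_h^t\mathbb E|V(s-h)|^2ds$. Since $\mathbb E|\hat X^V(t)|^2\le\mathbb E|X^V(t)|^2\le cg(t)$, we get
$$g(t)\le2J^0(V)+c\int_h^tg(s)\,ds.$$
Hence $\mathbb E\|V\|^2\le cJ^0(V)$, and $J_{G,1}$ is strongly convex on $\mathcal U(\xi)$.

It therefore has a unique minimizer $U$, to which every minimizing sequence converges. In particular, $U$ has terminal covariance $\Sigma$. Among controls reaching $(\xi,\Sigma)$, the energy differs from $J_{G,1}$ by a constant, so $U$ is the unique control of minimum energy. By Lemma 2, its mean attains (6) and its residual (19) vanishes. This is (21). ∎

If (S) and (L) also hold, Theorems 6 and 11 give the exact identity $\mathcal R(\xi)=\Sigma_{\min}(T)+\mathcal S_n^{++}$. Some assumption on the noise is needed for the feedback form, since without noise (21) produces a deterministic state.

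## V. Examples

**A scalar threshold.** Consider
$$dX=U(t-h)\,dt+\gamma X\,dW^1+\sigma\,dW^2,\qquad X_0=0,\quad\sigma\ne0.$$
Conditions (R), (L) and (E) hold, and (10) reads
$$\Sigma_{\min}(t)=\int_{t^-}^t\big(\sigma^2+\gamma^2\Sigma_{\min}(s)\big)ds.$$
The terms of its Neumann series are nondecreasing in $t$, and a finite limit $\ell$ must satisfy $\ell=h(\sigma^2+\gamma^2\ell)$. If $\gamma^2h<1$, comparison shows that the threshold converges to $\sigma^2h/(1-\gamma^2h)$ as $T\to\infty$. If $\gamma^2h\ge1$, it diverges. With additive noise alone it equals $\sigma^2h$.

**Random stiffness and random damping.** Consider
$$dX_1=X_2\,dt+dW^1,\qquad dX_2=U(t-h)\,dt+dW^2+(\alpha X_1+\beta X_2)\,dW^3,$$
with $(\alpha,\beta)\ne0$. Conditions (L) and (E) hold. The nonzero rows of the matrix in (R) form a square matrix with determinant $\alpha+\beta\lambda$. By Theorem 8, a threshold exists exactly when $\beta=0$. Thus a random stiffness of any size leaves a threshold, while an arbitrarily small random damping removes the least covariance at every terminal mean.

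**Full actuation does not imply (L).** Consider
$$dX=U(t-h)\,dt+\binom{X_1}{1}dW^1+\binom{dW^2}{dW^3},\qquad U\in\mathbb R^2.$$
Conditions (R) and (E) hold. Condition (L) fails because the off-diagonal entry of the diffusion matrix is $X_1$. Hence there is no threshold.

**Theorem 8 fails without (E).** Let $T>2h$, $X_0=0$, and
$$dX_1=U_1(t-h)\,dt,\qquad dX_2=U_2(t-h)\,dt+U_1(t-h)\,dW.$$
Condition (R) fails at $\lambda=0$. Put $\varepsilon=(T-2h)/2$ and $U_1=\varepsilon^{-1}\xi_1\mathbf 1_{[0,\varepsilon]}$. The resulting noise is known at time $h+\varepsilon$. A control $U_2$ supported on $[h+\varepsilon,T-h]$ can therefore achieve $X(T)=\xi$ exactly. Step 3 of the proof of Theorem 6 shows that $0$ is a threshold.

## VI. Conclusion

The threshold theorem of [1] extends to multiplicative noise and to additional input delays in the drift under conditions (S) and (L), with the threshold given by (10). For the constant-coefficient, nondegenerate systems of Theorem 8, these conditions are also necessary. Whether or not they hold, the deterministic recursion (8) determines the reachable covariances up to their relative boundary. For one delay and nondegenerate, input-independent noise, it determines them exactly and yields the optimal feedback.

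We have not characterized the existence of a threshold for degenerate noise, for time-varying coefficients, or for several delays when $\ker D\subset\ker B$. Attainment of the minimum energy with input-dependent noise, and covariance constraints along the whole trajectory, are also left open.
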